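\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\M}{\mathbf{M}}
\newcommand{\Mt}{\mathbf{M}^{t}}
\newcommand{\X}{{\bigcirc}}
\newcommand{\Y}{{\bullet}}
\newcommand{\F}{\lozenge}
\newcommand{\G}{\square}
\newcommand{\FP}{\blacklozenge}
\newcommand{\GP}{\blacksquare}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\R}{\mathbin{\mathsf{R}}}
\newcommand{\Si}{\mathbin{\mathsf{S}}}
\newcommand{\Tr}{\mathbin{\mathsf{T}}}

\begin{document}

\title{The Cost of Eliminating Next and Implication in\\ Metric Here-and-There over Strict Timed Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over strict timed traces, the metric logic of Here-and-There can express \emph{next} with a bounded interval $[m..n)$, $m\geq 1$, by its other operators. The definition of Becker et al.\ has $n-m$ disjuncts. We determine how far it can be shortened without auxiliary atoms and without \emph{previous}, for every choice of additional connectives of the logic. The optimal number of subformulas is $\Theta(n-m)$ if \emph{eventually} and \emph{always} are the only temporal operators. It is constant if implication is available together with \emph{until} or \emph{release}. It is $\Theta(\lceil\log_2(n/m)\rceil)$ in all other cases, including the one that has default negation and all binary temporal operators but no implication. Only the constant case extends to unbounded intervals.

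We then show that implication is expensive to remove even if \emph{next} is kept. A formula with bounded intervals whose satisfaction depends only on the here-trace always has an equivalent without implication. However, for such a formula with $O(\log^2N)$ distinct subformulas and time bounds up to $N$, that equivalent may need $2^{N^{\Omega(1)}}$ subformulas. This bound rests on a known lower bound for monotone circuits and is optimal up to the exponent of $N$.
\end{abstract}

\section{Introduction}

Metric extensions of Answer Set Programming (ASP) let durations and deadlines appear next to defaults. Their semantics is given by Metric Equilibrium Logic and its monotonic basis, the metric logic of Here-and-There (MHT), as defined by Becker, Cabalar, Di\'eguez, Schaub and Schuhmann~\cite{source}. Equivalent formulas of MHT can be exchanged in any theory without affecting its equilibrium models. Equivalences thus tell us which connectives the language needs, and their sizes tell us what it costs to drop one.

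Becker et al.\ show that \emph{next} with a bounded interval is not needed when time strictly increases from state to state. Their Lemma~2 and Proposition~10 give, for $1\le m<n<\omega$,
\begin{equation}\label{eq:known}
\X_{[m..n)}\varphi\;\equiv\;\bigvee_{i=m}^{n-1}\bigl(\G_{[1..i)}\bot\wedge\F_i\varphi\bigr).
\end{equation}
For example, suppose that time is counted in seconds and a job must be done in the next state, at most one hour after it starts:
\[
\G(\mathit{start}\to\X_{[1..3601)}\mathit{done}).
\]
Then \eqref{eq:known} produces 3600 disjuncts. In general it can be exponentially long in the binary representation of the interval, and it does not apply when $n=\omega$.

We determine how far \eqref{eq:known} can be improved. With the operators it uses, it is optimal up to a constant factor, even if negation and implication are added. One further temporal operator, such as \emph{until} or \emph{always before}, reduces it to $\lceil\log_2(n/m)\rceil$ disjuncts, which is 12 in the example. This order is again optimal, unless implication is combined with \emph{until} or \emph{release}. In that case one formula of constant size works for all intervals, bounded or not.

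The role of implication is specific to the semantics of ASP. In classical Metric Temporal Logic (MTL~\cite{koymans}), negation and \emph{until} already give constant size, but we show that default negation does not. This raises the question of how much implication can save in general. The question also concerns Proposition~6 and the Boolean duality of~\cite{source}, which apply only to formulas without implication. We consider bounded formulas that ignore the there-trace. Implication can always be removed from them. We construct such formulas that can be written with $b$ bits, sharing subformulas, and for which its removal requires size $2^{2^{\Omega(b^{1/3})}}$.

Section~\ref{sec:mht} recalls MHT and fixes the size measure. Section~\ref{sec:next} classifies the cost of defining \emph{next}, and Section~\ref{sec:imp} treats the removal of implication. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{sec:proofs}.

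\section{Metric Logic of Here-and-There}\label{sec:mht}

An \emph{interval} is a possibly empty set $[m..n)=\{i\in\mathbb N\mid m\le i<n\}$ with $m\in\mathbb N$ and $n\in\mathbb N\cup\{\omega\}$. It is \emph{bounded} if $n\neq\omega$. Formulas are built from atoms, $\top$ and $\bot$ with $\wedge,\vee,\neg,\to$ and temporal operators indexed by intervals. The future operators are $\X_I$ (next), $\F_I$ (eventually), $\G_I$ (always), $\U_I$ (until) and $\R_I$ (release). Their past counterparts are $\Y_I$, $\FP_I$, $\GP_I$, $\Si_I$ and $\Tr_I$. An index $c$ means $[c..c+1)$, an index ${\geq}c$ means $[c..\omega)$, and a missing index means $[0..\omega)$.

\begin{definition}[\cite{source}]
A \emph{strict timed trace} of length $\lambda\le\omega$ is a pair $\M=(\langle\mathbf H,\mathbf T\rangle,\tau)$. It gives each position $i<\lambda$ two sets of atoms $H_i\subseteq T_i$ and a time $\tau(i)\in\mathbb N$, where $\tau$ is strictly increasing and $\tau(0)=0$. It is \emph{total} if $\mathbf H=\mathbf T$.
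\end{definition}

All traces below are strict. We write $\Mt$ for $(\langle\mathbf T,\mathbf T\rangle,\tau)$. Satisfaction at a position $k$ treats $\top,\bot,\wedge,\vee$ as usual, and:
\begin{enumerate}
\item $\M,k\models p$ iff $p\in H_k$;
\item $\M,k\models\varphi\to\psi$ iff $\M',k\models\varphi$ implies $\M',k\models\psi$ for each $\M'\in\{\M,\Mt\}$;
\item $\M,k\models\X_I\varphi$ iff $k+1<\lambda$, $\tau(k+1)-\tau(k)\in I$ and $\M,k+1\models\varphi$;
\item $\M,k\models\varphi\U_I\psi$ iff some position $j\ge k$ with $\tau(j)-\tau(k)\in I$ has $\M,j\models\psi$ and $\M,i\models\varphi$ for all $i\in[k..j)$;
\item $\M,k\models\varphi\R_I\psi$ iff every position $j\ge k$ with $\tau(j)-\tau(k)\in I$ has $\M,j\models\psi$ or $\M,i\models\varphi$ for some $i\in[k..j)$.
\end{enumerate}
The formulas $\neg\varphi$, $\F_I\varphi$ and $\G_I\varphi$ have the meaning of $\varphi\to\bot$, $\top\U_I\varphi$ and $\bot\R_I\varphi$, but we count their connectives as separate ones. The clauses for past operators are the mirror images of those for future operators.

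We write $\varphi\equiv\psi$ if the two formulas hold at the same positions of all traces. Our equivalences hold on finite and infinite traces, while our lower bounds use only finite ones.

On total traces, $\neg$ and $\to$ are classical and MHT becomes MTL. By \cite[Propositions~3 and~4]{source}, $\M,k\models\varphi$ implies $\Mt,k\models\varphi$ (\emph{persistence}), and
\begin{equation}\label{eq:neg}
\M,k\models\neg\varphi\quad\text{iff}\quad\Mt,k\not\models\varphi.
\end{equation}
Also, if $\eta$ holds everywhere on total traces, then clause~2 gives
\begin{equation}\label{eq:rel}
\M,k\models\varphi\to\eta\quad\text{iff}\quad\M,k\not\models\varphi\ \text{ or }\ \M,k\models\eta.
\end{equation}

A formula is \emph{next-free} if it contains neither $\X$ nor $\Y$. Following~\cite{nested}, a formula without $\to$ is called a \emph{nested expression}. It may contain $\neg$, and it is \emph{positive} if it does not.

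The \emph{size} $|\varphi|$ is the number of distinct subformulas of $\varphi$. This is the number of auxiliary atoms in the usual translation to logic programs~\cite{implementing}. Lower bounds on size are also lower bounds on length.

\section{Eliminating Next}\label{sec:next}

Since $\X_{[0..n)}\varphi\equiv\X_{[1..n)}\varphi$, we assume $1\le m<n\le\omega$. For finite $n$, let
\[
L(m,n)=\lceil\log_2(n/m)\rceil .
\]

\begin{definition}
Let $X\subseteq\{\neg,\to,\U,\R,\Si,\Tr,\FP,\GP\}$. An \emph{$X$-formula} uses only the connectives in $X\cup\{\top,\bot,\wedge,\vee,\F,\G\}$, with arbitrary intervals. We write $D_X(m,n)$ for the least size of an $X$-formula equivalent to $\X_{[m..n)}p$, and put $D_X(m,n)=\infty$ if there is none.
\end{definition}

\begin{theorem}[Trichotomy]\label{thm:tri}
The following bounds hold with absolute constants.
\begin{enumerate}
\item[(a)] If $X$ contains $\to$ and at least one of $\U,\R$, then $D_X(m,n)=\Theta(1)$ for all $n\le\omega$.
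\item[(b)] If $X\subseteq\{\neg,\to\}$, then $D_X(m,n)=\Theta(n-m)$ for $n<\omega$.
\item[(c)] For every other $X$, we have $D_X(m,n)=\Theta(L(m,n))$ for $n<\omega$.
\end{enumerate}
In cases (b) and (c), $D_X(m,\omega)=\infty$.
\end{theorem}

\subsection*{Upper bounds}

For $a\ge1$, the formula $\nu_{[a..b)}=\G_{[1..a)}\bot\wedge\F_{[a..b)}\top$ says that there is a next state and that its delay lies in $[a..b)$. If $b\le2a$, any further state with a delay in $[a..b)$ comes less than $a$ time units after its predecessor. Each of the following formulas uses this to single out the next state.

\begin{proposition}\label{prop:double}
If $I=[a..b)$ with $1\le a<b\le2a$, then $\X_I\varphi$ is equivalent to each of
\begin{align*}
&(\G_{[1..a)}\bot)\U_I\varphi, &&\nu_I\wedge\bigl((\F_{[1..a)}\top)\R_I\varphi\bigr),\\
&\nu_I\wedge\F_I(\varphi\wedge\GP_{[1..a)}\bot), &&\nu_I\wedge\G_I(\varphi\vee\FP_{[1..a)}\top).
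\end{align*}
\end{proposition}

A bounded interval $[m..n)$ is the union of $L(m,n)$ such intervals. With implication, no splitting is needed.

\begin{proposition}\label{prop:const}
For every $I=[m..n)$ with $1\le m<n\le\omega$,
\begin{equation}\label{eq:const}
\X_I\varphi\;\equiv\;\nu_I\wedge\bigl(\varphi\to(\varphi\U_{\geq1}\varphi)\bigr)\wedge(\varphi\R_{\geq1}\varphi).
\end{equation}
There are also a $\{\to,\U\}$-formula and a $\{\to,\R\}$-formula of constant size that are equivalent to $\X_Ip$.
\end{proposition}

Applying \eqref{eq:const} and its mirror image to all subformulas gives the following.

\begin{corollary}
Over strict traces, every formula $\varphi$ has a next-free equivalent of size $O(|\varphi|)$.
\end{corollary}

\subsection*{Lower bounds}

In the next three results, $\delta$ is a next-free formula that is equivalent to $\X_{[m..n)}p$ on finite traces. Its intervals are unrestricted and may lie far beyond $n$.

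\begin{proposition}\label{prop:linear}
If $\F$ and $\G$ are the only temporal operators of $\delta$, then $n<\omega$ and $\delta$ has at least $n-m$ distinct subformulas of the form $\F_I\psi$ or $\G_I\psi$.
\end{proposition}

\begin{theorem}\label{thm:nested}
If $\delta$ is a nested expression, then $n<\omega$ and $\delta$ contains at least $L(m,n)$ distinct bounded intervals.
\end{theorem}

The proof uses a here-trace on which $p$ alternates, so that moving $p$ by one step complements it. Default negation cannot do this, because it reads only the there-trace.

For $m=1$, the bound of Theorem~\ref{thm:nested} is exact. Split $[1..n)$ at the powers of two and use the first formula of Proposition~\ref{prop:double}. Each $\G_{[1..a)}\bot$ can be written as the conjunction of $\G_J\bot$ over the earlier pieces $J$, so only the $L(1,n)$ pieces occur as intervals.

\begin{theorem}\label{thm:count}
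If $\delta$ contains neither $\U$ nor $\R$, then $n<\omega$ and $\delta$ has at least $(L(m,n)-1)/8$ distinct subformulas of the form $\F_I\psi$ or $\G_I\psi$.
\end{theorem}

Here all information about the future passes through subformulas $\F_I\psi$ and $\G_I\psi$, and together they must supply one bit per state. Suppose that states are about $g$ time units apart. An interval much wider than $g$ supplies few bits, and one much narrower than $g$ can be made to miss all later states. Each subformula therefore helps at only a few scales $g$.

The proofs of Proposition~\ref{prop:linear} and Theorem~\ref{thm:count} use only total traces, so both results hold for MTL too. Theorem~\ref{thm:nested} fails for MTL, where the implication in \eqref{eq:const} can be written with negation.

\section{Eliminating Implication}\label{sec:imp}

By Theorem~\ref{thm:nested}, the right-hand side of \eqref{eq:const} with $\varphi=p$ and $n=\omega$ is equivalent to no next-free nested expression. We now readmit $\X$ and $\Y$ and ask what implication can still save.

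\begin{definition}
A formula $\varphi$ is \emph{$N$-bounded} if all its intervals are subsets of $[0..N)$. It is \emph{here-determined} if, for all traces and positions,
\[
(\langle\mathbf H,\mathbf T\rangle,\tau),k\models\varphi\quad\text{iff}\quad(\langle\mathbf H,\mathbf H\rangle,\tau),k\models\varphi .
\]
\end{definition}

Positive formulas are here-determined. This is the reason why their equivalence can be checked in MTL~\cite[Proposition~6]{source}. For bounded formulas, the converse holds up to equivalence.

\begin{proposition}\label{prop:positive}
For $N\geq1$, every here-determined $N$-bounded formula of size $s$ has a positive equivalent of size $2^{O(s^2N)}$.
\end{proposition}

The proof lists all relevant neighbourhoods of a position. The next theorem shows that a size exponential in a power of $N$ cannot be avoided.

\begin{theorem}\label{thm:double}
There is $\varepsilon>0$ such that the following holds for all sufficiently large $\ell$ and $N=2^{3\ell+1}$. There is a here-determined $N$-bounded formula $\varphi_\ell$ over one atom, of size $O(\log^2N)$, such that every nested expression equivalent to $\varphi_\ell$ on finite traces has size at least $2^{N^{\varepsilon}}$.
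\end{theorem}

The nested expression may use all temporal operators, with any intervals. With shared subformulas and binary constants, $\varphi_\ell$ takes $b=O(\ell^3)$ bits, so the bound is $2^{2^{\Omega(b^{1/3})}}$. Proposition~\ref{prop:positive} gives the upper bound $2^{O(N\log^4N)}$ for the same formulas.

The theorem also bounds the cost of removing negation from monotone formulas of MTL. Indeed, a positive formula that agrees with $\varphi_\ell$ on total traces is equivalent to it, because both are here-determined.

The proof uses one result from circuit complexity. Represent a bipartite graph with $v$ vertices on each side by $v^2$ Boolean variables. The monotone \emph{odd factor} function $\mathrm{Odd}_v$ is true iff every connected component has an even number of vertices.

\begin{theorem}[Cavalar, G\"o\"os, Riazanov, Sofronova and Sokolov~\cite{matching}]\label{thm:odd}
There is $\varepsilon_0>0$ such that, for all sufficiently large $v$, every monotone circuit computing $\mathrm{Odd}_v$ has at least $2^{v^{\varepsilon_0}}$ gates.
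\end{theorem}

\section{Related Work}\label{sec:related}

The closest earlier result is the definition \eqref{eq:known} from~\cite{source}. We know of no earlier lower bound on the size of such definitions. Later work on MHT translates formulas into logic programs by means of auxiliary atoms~\cite{implementing,reducing}. Our lower bounds concern equivalent formulas and do not restrict those translations.

Without intervals, \emph{next} cannot be eliminated, because next-free formulas are invariant under stuttering~\cite{peled}. Interdefinability of temporal operators in intuitionistic and here-and-there settings is studied in~\cite{balbiani}. For classical logics over dense time, Furia and Rossi~\cite{furia} compare strict and non-strict \emph{until}, and Pandya and Shah~\cite{pandya} compare unary and binary metric operators. Van Noort et al.~\cite{noort} eliminate unary operators from negation-free MTL. The classical reading of \eqref{eq:const} is elementary and may well be folklore. Theorem~\ref{thm:tri} identifies the connectives needed for it to work in MHT and the cost of lacking them.

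Monotone properties of finite structures need not have positive first-order definitions~\cite{ajtai}. Kuperberg~\cite{kuperberg} proved this for words, and Iosti, Kuperberg and Moreau~\cite{iosti} developed the temporal counterpart. Those counterexamples concern unbounded properties, whereas in Section~\ref{sec:imp} a positive equivalent always exists.

The proof of Theorem~\ref{thm:double} combines Theorem~\ref{thm:odd} with several known ideas. The odd factor function comes from~\cite{babai}. Computing on long bit vectors by shifts goes back to vector machines~\cite{pratt}, and reachability by repeated squaring to Savitch~\cite{savitch}. Implications into the excluded middle also occur in the proof of the strong equivalence theorem of~\cite{source}.

\section{Conclusion}\label{sec:conclusion}

Over strict traces, \emph{next} and \emph{previous} are redundant in MHT for all intervals. A next-free definition of constant size needs implication and a binary future operator. Without one of them, the cost is logarithmic or linear and unbounded intervals are out of reach. Implication in turn can be very costly to remove, even from bounded formulas that ignore the there-trace.

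Two questions remain open. We do not know whether a logarithmic bound like that of Theorem~\ref{thm:nested} holds when $\delta$ may use \emph{previous}. Also, the formulas of Theorem~\ref{thm:double} are small only because subformulas are shared, and we do not know the size of the gap when the input is measured by its length as a tree.

\appendix
\section{Proofs}\label{sec:proofs}

In all traces constructed for lower bounds, atoms other than $p$ are false.

\begin{proof}[Proof of Proposition~\ref{prop:double}]
Fix a trace and a position $k$. If $\X_I\varphi$ holds, then $k+1$ is a witness for the first formula. Conversely, a witness $j$ differs from $k$ because $a\ge1$. If $j\ge k+2$, then $\G_{[1..a)}\bot$ holds at $k$ and at $k+1$. This gives $\tau(j)-\tau(k)\ge2a\ge b$, which is impossible. So $j=k+1$ and $\X_I\varphi$ holds.

For the other three formulas we may assume $\nu_I$, since otherwise both sides fail. Let $P$ be the set of positions $j$ with $\tau(j)-\tau(k)\in I$. Its least element is $k+1$, and $\tau(k+1)-\tau(k)\ge a$. Every other $j\in P$ has $\tau(j)-\tau(j-1)<b-a\le a$.

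Thus $k+1$ is the only element of $P$ at which $\GP_{[1..a)}\bot$ holds, and the only one at which $\FP_{[1..a)}\top$ fails. This proves the two equivalences with past operators. Moreover, $\F_{[1..a)}\top$ fails at $k$, and it holds at $k+1$ if $P$ has a second element. So the release formula requires $\varphi$ at $k+1$ and nowhere else.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:const}]
We may assume that $\nu_I$ holds at $k$, so position $k+1$ exists. By strictness, for every $\psi$:
\begin{itemize}
\item $\psi\U_{\geq1}\psi$ holds at $k$ iff $\psi$ holds at both $k$ and $k+1$;
\item $\psi\R_{\geq1}\psi$ holds at $k$ iff $\psi$ holds at $k$ or at $k+1$.
\end{itemize}
Let $\mathit{nx}(\varphi)$ be the conjunction of the last two conjuncts of \eqref{eq:const}. If $\varphi$ holds at $k+1$ in $\M$, then it does so in $\Mt$ by persistence, and $\mathit{nx}(\varphi)$ holds at $k$. Conversely, assume $\mathit{nx}(\varphi)$ at $k$. The release gives $\varphi$ at $k$ or at $k+1$. In the former case, the implication gives $\varphi$ at $k+1$. This proves \eqref{eq:const}.

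Now let $e=p\vee\neg p$. Since $p\equiv\neg\neg p\wedge e$, we obtain from \eqref{eq:neg} and \eqref{eq:const}
\[
\X_Ip\equiv\nu_I\wedge\neg\neg\mathit{nx}(p)\wedge\mathit{nx}(e).
\]
The formula under $\neg\neg$ is evaluated in a total trace, where each of $\U,\R$ can be written with the other and negation. Negation can be written with $\to$. It remains to remove either operator from $\mathit{nx}(e)$.

Let $\chi=e\to\G e$. Both $e$ and $\G e$ hold everywhere on total traces, so \eqref{eq:rel} applies to them. In particular, $\chi$ holds at a position iff $e$ fails or $\G e$ holds there. We claim that, at every non-final position $k$ of every trace,
\begin{align}
e\R_{\geq1}e\ \text{ holds iff }\ &\G_{\geq1}e\vee\bigl((\chi\U_{\geq1}\chi)\to e\bigr)\ \text{ holds},\label{eq:RbyU}\\
e\U_{\geq1}e\ \text{ holds iff }\ &e\wedge\bigl((\chi\R_{\geq1}\chi)\to\G e\bigr)\ \text{ holds}.\label{eq:UbyR}
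\end{align}

In \eqref{eq:RbyU}, both sides hold if $e$ holds at $k$. Otherwise $\chi$ holds at $k$. The right-hand side then says that $\G e$ holds at $k+1$ or $\chi$ fails at $k+1$. This is the case iff $e$ holds at $k+1$.

In \eqref{eq:UbyR}, both sides fail if $e$ fails at $k$, and both hold if $\G e$ holds at $k$. In the remaining case, $e$ holds at $k$ and $\G e$ fails at both $k$ and $k+1$. Then $\chi$ fails at $k$, and it fails at $k+1$ iff $e$ holds there. So both sides hold iff $e$ holds at $k+1$.
\end{proof}

The proofs of Proposition~\ref{prop:linear} and Theorem~\ref{thm:count} share the following notation. Let $\mathcal F$ be the set of subformulas of $\delta$ of the form $\F_I\psi$ or $\G_I\psi$, and fix a total trace. For $f=\F_I\psi$, put $b_f(k)=1$ if $\psi$ holds at some $j>k$ with $\tau(j)-\tau(k)\in I$, and $b_f(k)=0$ otherwise. For $f=\G_I\psi$, define $b_f(k)$ in the same way with ``fails'' in place of ``holds''. In both cases, the value of $f$ at $k$ is determined by $b_f(k)$ and the value of $\psi$ at $k$.

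\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Take any finite $n'$ with $m<n'\le n$. For $m\le g\le n'$, let $\M_g$ be the total trace whose set of times is $\{0\}\cup[g..n')$. Let $p$ hold at time $t$ iff $t>0$ and $n'-t$ is odd. Then $\M_g,0\models\delta$ iff $n'-g$ is odd. So the value of $\delta$ changes $n'-m$ times as $g$ runs from $m$ to $n'$.

Since $\delta$ has no past operators, the value of a subformula at a time $t>0$ is the same in all $\M_g$ with $g\le t$. Hence each bit $b_f(0)$ is non-increasing in $g$ and changes at most once. By induction on subformulas, the bits $b_f(0)$ for $f\in\mathcal F$ determine the value of $\delta$ at position $0$. Therefore $|\mathcal F|\ge n'-m$.

If $n$ is finite, take $n'=n$. If $n=\omega$, then $n'$ is arbitrary, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nested}]
Say that an interval \emph{isolates} $g$ if it contains exactly one multiple $jg$ of $g$, and this $j$ is odd. Such an interval is bounded. It contains no multiple of $2g$, so it isolates none of $2g,4g,\dots$ We show that every $g\in[m..n)$ is isolated by an interval of $\delta$. The theorem then follows by taking the numbers $g=m2^i<n$. There are $L(m,n)$ of them if $n$ is finite, and infinitely many otherwise.

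Suppose that no interval of $\delta$ isolates some $g\in[m..n)$. Let $h$ be the height of the syntax tree of $\delta$. Let $C\geq 2$ exceed all finite interval endpoints in $\delta$ by at least $2$. Define $\M$ of length $\lambda=2hC+2$ by
\[
\tau(i)=gi,\qquad T_i=\{p\},\qquad H_i=\begin{cases}\{p\}&\text{if $i$ is odd,}\\ \emptyset&\text{if $i$ is even.}\end{cases}
\]
Put $Z_d=[dC..\lambda-dC)$ for $d\le h$. We claim that every subformula of height at most $d$ has the following properties.
\begin{enumerate}
\item[(i)] In $\M$, it holds nowhere on $Z_d$, everywhere on $Z_d$, or exactly at the odd positions of $Z_d$.
\item[(ii)] In $\Mt$, it holds nowhere or everywhere on $Z_d$.
\end{enumerate}
This gives a contradiction: $Z_h$ consists of one even and one odd position, and $\X_{[m..n)}p$ holds in $\M$ only at the even one.

We prove the claim by induction on $d$. It is clear for atoms and constants. The three sets in (i) form a chain, so $\wedge$ and $\vee$ preserve it. For negation, both parts follow from (ii) and \eqref{eq:neg}.

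Consider $\alpha\U_I\beta$, where $\alpha$ and $\beta$ satisfy the claim on $Z_d$, at positions $k\in Z_{d+1}$. The admissible offsets of a witness form the set $J=\{j\in\mathbb N\mid jg\in I\}$. This set consists of consecutive numbers and is not an odd singleton. If it is empty, the formula holds nowhere. Otherwise, the choice of $C$ ensures that $k+\min J+1\in Z_d$, and that $k+J\subseteq Z_d$ if $I$ is bounded. For (i), there are two cases.

\emph{Case 1: $\alpha$ fails at the even positions of $Z_d$.} A witness can only have offset $0$ or $1$, so the value at $k$ depends only on the parity of $k$. Suppose that the formula holds at an even $k$. Then the offset is $0$. Hence $0\in J$, and $\beta$ holds at an even position and thus everywhere on $Z_d$. So the formula holds everywhere on $Z_{d+1}$.

\emph{Case 2: $\alpha$ holds everywhere on $Z_d$.}
\begin{itemize}
\item If $\beta$ holds everywhere on $Z_d$, the formula holds everywhere on $Z_{d+1}$.
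\item If $\beta$ holds exactly at the odd positions, the formula holds everywhere when $|J|\ge2$. It holds exactly at the odd positions when $J$ is an even singleton.
\item If $\beta$ holds nowhere on $Z_d$ and $I$ is bounded, the formula holds nowhere.
\item If $\beta$ holds nowhere on $Z_d$ and $I$ is unbounded, a witness must lie after $Z_d$. All such positions have an admissible offset from every $k\in Z_{d+1}$, so the value does not depend on $k$.
\end{itemize}

This proves (i). The same cases show that the result is constant whenever both arguments are constant, which gives (ii).

The set where $\alpha\R_I\beta$ fails is obtained by applying the clause for until to the sets where $\alpha$ and $\beta$ fail. So the argument applies to release with even and odd exchanged. The past operators are symmetric. The unary operators are special cases with a constant first argument.
\end{proof}

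\begin{proof}[Proof of Theorem~\ref{thm:count}]
For $\kappa\in\mathbb Z$, define
\[
c(\kappa)=\begin{cases}2^{\kappa+1}&\text{if }\kappa<0,\\ 1&\text{if }\kappa\in\{0,1\},\\ (\kappa-1)\,2^{2-\kappa}&\text{if }\kappa\ge2.\end{cases}
\]
Then $\sum_\kappa c(\kappa)=2+2+4=8$. Let $w_f$ be the number of elements of the interval of $f\in\mathcal F$. If $0<w_f<\omega$, put
\[
\kappa_f(g)=\lfloor\log_2(w_f/g)\rfloor\quad\text{and}\quad c_f(g)=c(\kappa_f(g)).
\]
Otherwise put $c_f(g)=0$. We show that
\begin{equation}\label{eq:scale}
\sum_{f\in\mathcal F}c_f(g)\ge1\qquad\text{whenever $m\le g$ and $2g\le n$.}
\end{equation}
This suffices. As $g$ runs through the numbers $m2^i$, the values $\kappa_f(g)$ are distinct, so each $f$ contributes at most $8$ in total. If $n$ is finite, \eqref{eq:scale} applies for $0\le i<L(m,n)-1$ and gives $8|\mathcal F|\ge L(m,n)-1$. If $n=\omega$, it applies for all $i$, which is impossible.

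Suppose that \eqref{eq:scale} fails for some $g$. Call $f$ \emph{narrow} if $w_f<g$. A narrow $f$ has $w_f\le g\,c_f(g)$. Hence the union $B$ of the intervals of all narrow subformulas has fewer than $g$ elements.

\emph{Choosing the times.} For any finite $\lambda$, we choose $\tau$ so that consecutive times differ by a number in $[g..2g)$ and no two distinct times differ by a number in $B$. Given $\tau(0),\dots,\tau(k)$, there are $g$ consecutive candidates for $\tau(k+1)$. The earlier times are at least $g$ apart. So, for each $a\in B$, at most one candidate equals an earlier time plus $a$. As $|B|<g$, some candidate remains.

Fix this $\tau$ and consider the $2^{\lambda-1}$ total traces over $p$ in which $p$ is false at position $0$.

\emph{The sequences $b_f$ determine the trace.} Suppose that we know all $b_f$ and the values of $p$ at positions $0,\dots,k$. The only future operators of $\delta$ are $\F$ and $\G$. By induction on subformulas, we therefore know the values of all subformulas at $0,\dots,k$. Since $\tau(k+1)-\tau(k)\in[m..n)$, the value of $\delta$ at $k$ is the value of $p$ at $k+1$. By induction on $k$, we recover the trace. Thus, if $S_f$ is the number of sequences $b_f$ that occur, then
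\begin{equation}\label{eq:product}
2^{\lambda-1}\le\prod_{f\in\mathcal F}S_f .
\end{equation}

\emph{Counting the sequences.} If $f$ is narrow, then $b_f$ is zero by the choice of $\tau$, so $S_f=1$. If $w_f=\omega$, then $b_f$ is non-increasing, so $S_f\le\lambda+1$. If $\kappa_f(g)\in\{0,1\}$, we use $S_f\le2^\lambda$.

Now let $\kappa=\kappa_f(g)\ge2$ and $K=2^{\kappa-1}$, so that $w_f\ge2gK$. Let $I$ be the interval of $f$. The set where $b_f$ is $1$ is a union of sets
\[
P_j=\{k<j\mid\tau(j)-\tau(k)\in I\}.
\]
Each $P_j$ consists of the positions whose times lie in a range of at least $w_f-1\ge K(2g-1)$ consecutive integers below $\tau(j)$. If $P_j$ is nonempty and does not contain $0$, this range lies between $0$ and $\tau(j)$. Any $2g-1$ consecutive integers there include the time of a position, so $|P_j|\ge K$.

It follows that every maximal run of ones in $b_f$ starts at position $0$ or has length at least $K$. Within any block of at most $K$ consecutive positions, the zeros are therefore consecutive. This leaves at most $1+K(K+1)/2\le K^2$ patterns per block. Since $c_f(g)=2\log_2K/K$, we get
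\[
S_f\le K^{2\lceil\lambda/K\rceil}\le K^2\,2^{c_f(g)\lambda}.
\]

Take logarithms in \eqref{eq:product}, divide by $\lambda$ and let $\lambda$ grow. We obtain $1\le\sum_fc_f(g)$, contrary to our assumption.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tri}]
Part (a) is Proposition~\ref{prop:const}. Part (b) follows from \eqref{eq:known} and Proposition~\ref{prop:linear}.

In part (c), $X$ contains a temporal operator. As $\Si$ and $\Tr$ express $\FP$ and $\GP$, one of the four formulas of Proposition~\ref{prop:double} is available. For finite $n$, its disjunction over the intervals $[m2^i..\min(m2^{i+1},n))$ with $0\le i<L(m,n)$ gives the upper bound.

Since we are not in case (a), either $X$ lacks $\to$ or it lacks both $\U$ and $\R$. Theorem~\ref{thm:nested} or Theorem~\ref{thm:count} then excludes $n=\omega$. For finite $n$, it gives size at least $\max(1,(L(m,n)-1)/8)\geq L(m,n)/9$.
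\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:positive}]
Let $\varphi$ be the formula. The \emph{view} from position $k$ is the partial map $V$ on $\{-sN,\dots,sN\}$ that sends $\tau(j)-\tau(k)$ to the set of atoms of $\varphi$ in $H_j$. There are at most $(2^s+1)^{2sN+1}$ views. Each temporal operator looks less than $N$ time units away, and $\varphi$ is here-determined. So the view determines whether $\varphi$ holds at $k$. Call it \emph{good} if $\varphi$ does.

Let $V$ be good, and let $V'$ have the same domain with $V(t)\subseteq V'(t)$ for all $t$. Read the two views as the here-part and the there-part of one finite trace. This trace satisfies $\varphi$ at the position with relative time $0$. By persistence, $V'$ is good.

For a view $V$, form the following conjunction. For $0\le t\le sN$, include $\F_t\bigwedge V(t)$ if $V(t)$ is defined, and $\G_t\bot$ otherwise. For negative $t$, do the same with $\FP_{-t}$ and $\GP_{-t}$. This positive formula says that the current view has the same domain as $V$ and contains $V$ pointwise. Its disjunction over all good $V$ is equivalent to $\varphi$ and has size $2^{O(s^2N)}$.
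\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:double}]
Let $W=2^{3\ell}$, so that $N=2W$. The formula
\[
\gamma=\G_{[0..W-1)}\F_1\top\;\wedge\;\G_{[W..2W)}\bot\;\wedge\;\GP_{[1..W)}\bot
\]
depends only on the times. It says that, among the relative times strictly between $-W$ and $2W$, exactly $0,\dots,W-1$ are occupied by states. Assume that it holds. We call these $W$ states the \emph{block} and their relative times \emph{addresses}. From a state of the block, no state outside the block is less than $W$ time units away.

\emph{Step 1: computing with addresses.} In this step, formulas are evaluated on total traces and use $\neg$ but not $\to$. For $c<W$, the formulas $\F_c\psi$ and $\FP_c\psi$ at address $u$ have the value of $\psi$ at $u+c$ and at $u-c$, respectively. They are false if that address does not exist.

Within the block, $\GP_1\bot$ holds only at address $0$. Fix a bit index $i<3\ell$. Start with $\GP_1\bot$ and, for each $j<3\ell$ with $j\neq i$, replace the current formula $\psi$ by $\psi\vee\FP_{2^j}\psi$. The result $\zeta_i$ holds exactly at the addresses whose bit $i$ is zero. All $\zeta_i$ together have $O(\ell^2)$ subformulas. The formula
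\[
\mathit{flip}_i(\psi)=(\zeta_i\wedge\F_{2^i}\psi)\vee(\neg\zeta_i\wedge\FP_{2^i}\psi)
\]
evaluates $\psi$ at the address obtained by flipping bit $i$.

Read an address as a triple $(x,y,z)$ of $\ell$-bit numbers, so that a formula defines a ternary relation. Each of the following operations adds $O(\ell)$ subformulas.
\begin{itemize}
\item Equality of two coordinates is a Boolean combination of the $\zeta_i$.
\item To obtain $\exists x\,\psi$, replace $\psi$ by $\psi\vee\mathit{flip}_i(\psi)$ for each bit $i$ of $x$ in turn. The same works for $y$ and $z$.
\item Using exclusive or instead gives $\bigoplus y\,\psi$, which says that $\psi$ holds for an odd number of values of $y$.
\item The formula $\exists y\,(y=z\wedge\psi)$ substitutes $z$ for $y$ in $\psi$, and similarly for other pairs of coordinates.
\end{itemize}
In particular, from a relation $A(x,y)$ that does not depend on $z$, we obtain $A(x,z)$ and $A(z,y)$. We obtain $A(y,x)$ by passing through $A(x,z)$ and $A(y,z)$.

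Now define
\begin{align*}
A(x,y)&=(x\text{ is even})\wedge(y\text{ is odd})\wedge\exists z\,p,\\
C_0(x,y)&=(x=y)\vee A(x,y)\vee A(y,x),\\
C_{j+1}(x,y)&=\exists z\,\bigl(C_j(x,z)\wedge C_j(z,y)\bigr)\qquad(j<\ell),\\
\theta&=\neg\exists x\,{\textstyle\bigoplus}y\;C_\ell(x,y).
\end{align*}
The relation $A$ describes a bipartite graph with $v=2^{\ell-1}$ vertices on each side. The relation $C_j$ says that two vertices have distance at most $2^j$, so $C_\ell$ is connectivity. Hence $\theta$ holds iff $\mathrm{Odd}_v$ is true of the graph. It has size $O(\ell^2)$.

For an arbitrary trace, write $\mathrm{Odd}(\mathbf H)$ and $\mathrm{Odd}(\mathbf T)$ for the values of $\mathrm{Odd}_v$ on the graphs that $\mathbf H$ and $\mathbf T$ define on the block. The first implies the second, since adding edges only merges components.

\emph{Step 2: evaluating $\theta$ in the here-trace.} Let
\[
\eta=\G_{[0..W)}(p\vee\neg p)\wedge\GP_{[0..W)}(p\vee\neg p).
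\]
This formula holds everywhere on total traces. At each state of the block, it holds iff $\mathbf H$ and $\mathbf T$ agree on $p$ throughout the block. Obtain $\theta'$ from $\theta$ by recursively replacing each $\neg\psi$ by $\psi\to\eta$, and put
\[
\varphi_\ell=\gamma\wedge\neg\neg\theta\wedge(\eta\vee\theta').
\]
This formula is $N$-bounded and has size $O(\ell^2)$. We claim that
\begin{equation}\label{eq:meaning}
\varphi_\ell\text{ holds}\quad\text{iff}\quad\gamma\text{ holds and }\mathrm{Odd}(\mathbf H)\text{ is true}.
\end{equation}

Assume $\gamma$. By \eqref{eq:neg}, the second conjunct says $\mathrm{Odd}(\mathbf T)$. If $\eta$ holds, then the two graphs coincide and \eqref{eq:meaning} follows. Otherwise $\eta$ fails throughout the block. By \eqref{eq:rel}, $\psi\to\eta$ then holds at a state of the block iff $\psi$ fails there. By induction on subformulas, $\theta'$ has the value that $\theta$ has in $(\langle\mathbf H,\mathbf H\rangle,\tau)$, which is $\mathrm{Odd}(\mathbf H)$. Since $\mathrm{Odd}(\mathbf H)$ implies $\mathrm{Odd}(\mathbf T)$, we again get \eqref{eq:meaning}. In particular, $\varphi_\ell$ is here-determined.

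\emph{Step 3: the lower bound.} Let $\psi$ be a nested expression equivalent to $\varphi_\ell$ on finite traces. Fix the length $W$, the times $\tau(i)=i$ and the sets $T_i=\{p\}$. Given a bipartite graph on the even and odd numbers below $2^\ell$, put $p$ in $\mathbf H$ exactly at the addresses $(x,y,0)$ of its edges, with $x$ even and $y$ odd. The formula $\gamma$ holds at position $0$. By \eqref{eq:meaning}, the value of $\psi$ there is $\mathrm{Odd}_v$ of the graph.

We compute the values of all subformulas of $\psi$ at all positions by a circuit. An atom is an edge variable or a constant. By \eqref{eq:neg}, a negated subformula is a constant, because $\mathbf T$ and $\tau$ are fixed. Every other satisfaction clause is a combination of the values of immediate subformulas by $O(W^2)$ binary gates $\wedge$ and $\vee$. After removing constants, we have a monotone circuit for $\mathrm{Odd}_v$ with $O(|\psi|\,W^3)$ gates.

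Theorem~\ref{thm:odd} gives $|\psi|=\Omega(2^{v^{\varepsilon_0}}/W^3)$. Since $v=(N/16)^{1/3}$, the claim holds with $\varepsilon=\varepsilon_0/4$ for all sufficiently large $\ell$.
\end{proof}

\end{document}
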